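# The Inductive Bias of Isolation Forest at a Boundary: Detection Thresholds in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Isolation Forest (iForest) ranks an anomaly first only if it is shallower than every normal point. On a line the main competitors are the two endpoints, which is why Zheng et al. (2025) found that a central anomaly needs a gap of about $\sqrt n$ spacings. We ask which points replace the endpoints in $\mathbb R^d$, and how far an anomaly must be from the data to beat them. For a sample from a smooth support, we prove that the shallowest normal point has expected depth $(\frac{2d}{d+1}+o(1))\ln n$, and that oblique parts of the margin are strictly deeper. This determines the detection thresholds. In the plane, the required gap is $n^{-1/3}$ in the interior, $n^{-4/9}$ outside an oblique part of the margin, and $n^{-2/3}$ outside an axis-parallel part, whereas $k$-Nearest Neighbor ($k$-NN) always requires $n^{-1/2}$. The proofs combine a random walk on a truncated cube with an entropy inequality for log-concave distributions.

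## 1 INTRODUCTION

Unsupervised anomaly detectors have no labels to fit, so what they report depends on their built-in preferences. iForest (Liu et al., 2008) is among the most widely used. It splits the data along random features at random values, and flags the points that end up alone after few splits.

Its preferences are best understood in one dimension. Zheng et al. (2025) model a tree as a random walk, derive the expected depth, and compare iForest with $k$-NN. For evenly spaced data, a marginal anomaly needs a gap of about one spacing and a central anomaly needs about $\sqrt n$ spacings. They show that their formula fails in the plane, and propose multi-dimensional depth bounds for normal and anomalous points as future work. Jain et al. (2026) obtain the one-dimensional mean depth up to $o(1)$, and also leave several dimensions open.

Less is known for $d\ge2$. Hariri et al. (2021) report axis-related artifacts in experiments, and Morales et al. (2020) examine special planar configurations. The closest theoretical work is Pelletier (2024), which derives large-sample limits for random and regular designs. As far as we know, its multivariate limits concern grids in a cube, and we regard the depth constants for the interior and for flat axis-parallel faces as known in that setting. There a split on one feature leaves the other ranges unchanged. At an oblique boundary it trims them, and the features interact at every scale.

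This paper analyzes that interaction. The contributions are as follows.

1. We determine the leading term of the depth at each marginal point of a smooth support. It depends only on $d$ and on the number of nonzero entries of the normal vector. At an oblique margin in the plane it is $\frac32\ln n$.
2. We prove that the minimum depth over all normal points is $(\frac{2d}{d+1}+o(1))\ln n$.
3. We derive the detection exponents for central and marginal anomalies. For $d\ge2$, iForest is polynomially more sensitive than $k$-NN where the normal is a coordinate direction, and polynomially less sensitive where the normal is generic.

Section 2 gives the setting. Section 3 studies the random walk and the depth function. Section 4 derives the thresholds. Section 5 discusses their scope, and Section 6 concludes. The proofs are in the Appendix.

## 2 PRELIMINARY

**Notations.** The dimension $d$ is fixed, $|\cdot|$ is the Euclidean norm, and $y^{(j)}$ is the $j$-th coordinate of $y$. Boxes are axis-parallel. We write "whp" for "with probability tending to one". The binary entropy is $H(p)=-p\ln p-(1-p)\ln(1-p)$, so that $\int_0^1H=1/2$.

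**Settings.** The normal data satisfy the following condition.

**Assumption 2.1.** The support $K\subset\mathbb R^d$ is compact and is a union of closed balls of a common radius $\rho>0$. The points $X_1,\dots,X_n$ are i.i.d., with a density that vanishes outside $K$ and lies between two positive constants on $K$.

Every compact domain with $C^2$ boundary qualifies. Neither convexity nor connectedness is required.

Fix a site $x\in K$ and a gap $r=n^{-\alpha}$, where $0<\alpha\le\infty$. We plant an anomaly $z$ in one of two ways.

- *Central anomaly.* The site is interior to $K$. We put $z=x$ and keep the normal points $D_0=\{X_i:|X_i-x|\ge r\}$. The site has *order* $m=0$.
- *Marginal anomaly.* There is a unit vector $\nu$ with $\nu\cdot(y-x)\le0$ for all $y\in K$. It is unique by Assumption 2.1. We put $z=x+r\nu$ and $D_0=\{X_1,\dots,X_n\}$. The *order* $m$ is the number of nonzero entries of $\nu$.

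The dataset is $D=D_0\cup\{z\}$. The case $\alpha=\infty$ simply inserts $x$. Almost surely, no two points of $D$ share a coordinate.

**iForest.** A node with at least two points picks a uniform feature and a uniform split value in the range of its points along that feature. Let $h(y)$ be the number of splits that isolate $y\in D$, and let $\bar h(y)$ be its expectation given $D$. As in Zheng et al. (2025), trees use all of $D$ and have no height limit. iForest *detects* $z$ if $\bar h(z)<\min_{y\in D_0}\bar h(y)$.

**$k$-NN anomaly detectors.** For fixed $k$, the score of a point is its mean $L_1$ distance to its $k$ nearest neighbors. $k$-NN detects $z$ if $z$ has the strictly largest score.

## 3 DEPTH FUNCTION AT A BOUNDARY

### 3.1 The random walk on a half-cube

Put the point of interest at the origin. Call $S\ni0$ *admissible* if it is a convex body, or a finite set in which no two points share a coordinate. The *walk from $S$* starts at $S_0=S$. Write
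$$\prod_j[-a_j(t),b_j(t)],\qquad w_j=a_j+b_j,$$
for the bounding box of $S_t$ and its widths. Pick $j$ uniformly, split at a uniform value in $[-a_j,b_j]$, and let $S_{t+1}$ be the closed part containing $0$. A singleton stays fixed. For finite $S$, this is the path of the origin in an isolation tree.

**Lemma 3.1 (Monotonicity).** *If $S\subset S'$ are admissible, their walks can be coupled so that $S_t\subset S'_t$ for all $t$.*

The local model of a marginal site is the half-cube
$$P^\nu=\{y\in[-1,1]^d:\nu\cdot y\le0\}.$$
For a central site we take $\nu=0$, which gives the full cube.

### 3.2 Speed of the walk

**Theorem 3.2.** *There are constants $v_m$, independent of $d$, with*
$$v_0=\tfrac12,\qquad v_1=1,\qquad v_2=\tfrac23,\qquad \tfrac12<v_m<\tfrac12+\tfrac1{2m}\quad(m\ge2),$$
*such that the following holds. If $\nu$ has $m$ nonzero entries, then in the walk from $P^\nu$ both $-t^{-1}\ln a_j(t)$ and $-t^{-1}\ln w_j(t)$ converge in $L^1$. The limit is $v_m/d$ if $\nu_j\ne0$, and $1/(2d)$ otherwise.*

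The volume of the node therefore decays like $e^{-\gamma_mt}$, where
$$\gamma_m=\frac12+\frac{m(2v_m-1)}{2d}.$$
In particular, $\gamma_m<\gamma_1=\frac{d+1}{2d}$ for every $m\ne1$. An oblique boundary accelerates several features, but by less in total than an axis-parallel boundary accelerates one.

To bound $v_m$, we follow a uniform point of the boundary face and compute the speed twice: from the relative position of the point in its node, and from the entropy of the splits of the face. The entropy computation is the standard one for split trees (Devroye, 1998). The next inequality links the two.

**Lemma 3.3.** *If $F$ is the distribution function of a log-concave density on $[0,1]$ with mean $\mu$, then*
$$\int_0^1H(F(s))\,ds\le2\mu(1-\mu).$$

The limits in Theorem 3.2 are discontinuous in $\nu$. To control all sample points at once, we need a uniform bound.

**Theorem 3.4.** *For every $\varepsilon>0$, as $t\to\infty$,*
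$$\sup_{|\nu|=1}\ \Pr\nolimits_\nu\Big[\prod_ja_j(t)<e^{-(\gamma_1+\varepsilon)t}\Big]\to0.$$

### 3.3 Expected depth of data points

We now return to the dataset $D$, under Assumption 2.1. All limits are in probability as $n\to\infty$.

**Theorem 3.5 (The shallowest normal point).**
$$\frac{\min_{y\in D_0}\bar h(y)}{\ln n}\to\frac{2d}{d+1}.$$

**Theorem 3.6 (The anomaly).** *At a site of order $m$,*
$$\frac{\bar h(z)}{\ln n}\to\min\Big\{\frac{d\alpha}{v_m},\ \frac1{\gamma_m}\Big\}.$$

For example, let $K$ be a disc and $\alpha=\infty$. The limit is $2$ in the interior, $4/3$ at the four points where a coordinate is extreme, and $3/2$ on the rest of the circle.

## 4 INDUCTIVE BIAS

Dividing the two limits gives the thresholds.

**Theorem 4.1.** *At a site of order $m$, put $\alpha_m=2v_m/(d+1)$. Then*
$$\frac{\bar h(z)}{\min_{y\in D_0}\bar h(y)}\to\min\Big\{\frac{\alpha}{\alpha_m},\ \frac{\gamma_1}{\gamma_m}\Big\}.$$
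*If $\alpha<\alpha_m$, iForest detects $z$ whp. If $\alpha>\alpha_m$ and $m\ne1$, it misses $z$ whp. If $\alpha>\alpha_1$ and $m=1$, the ratio tends to one.*

For comparison, we record the elementary threshold of $k$-NN.

**Proposition 4.2.** *At every central or marginal site, $k$-NN detects $z$ whp if $\alpha<1/d$, and misses $z$ whp if $\alpha>1/d$.*

**Table 1.** Critical gaps, up to factors $n^{o(1)}$. For order one, smaller gaps give a tie to leading order.

| Anomaly type | iForest | iForest, $d=2$ | $k$-NN |
|---|---|---|---|
| Central | $n^{-1/(d+1)}$ | $n^{-1/3}$ | $n^{-1/d}$ |
| Marginal, order 1 | $n^{-2/(d+1)}$ | $n^{-2/3}$ | $n^{-1/d}$ |
| Marginal, order 2 | $n^{-4/(3d+3)}$ | $n^{-4/9}$ | $n^{-1/d}$ |
| Marginal, order $m\ge3$ | $n^{-2v_m/(d+1)}$ | n/a | $n^{-1/d}$ |

### 4.1 Central single anomaly

A hole of the critical radius displaces about $nr^d=n^{1/(d+1)}$ sample points. For $d=1$ this is the $\sqrt n$ of Zheng et al. (2025). The hole required by $k$-NN displaces only $n^{o(1)}$ points. The weakness of iForest on central anomalies thus persists in every dimension, with an exponent that decreases as $d$ grows.

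### 4.2 Marginal single anomaly

For $d=1$, the two detectors have the same marginal exponent. For every $d\ge2$, Theorem 3.2 gives
$$\alpha_0=\frac1{d+1}<\alpha_d<\frac1d<\frac2{d+1}=\alpha_1.$$
Marginal anomalies remain easier than central ones. However, almost every boundary point of a ball has order $d$. At such a site, and for $\alpha_d<\alpha<1/d$, iForest misses a point that lies outside the support and is polynomially farther from the data than any normal point is from its neighbors.

## 5 DISCUSSIONS

**A negative result for supports with corners.** The ball condition cannot be dropped, because a corner supplies a shallower competitor.

**Proposition 5.1.** *Let $K=[0,1]^d$, keep the density bounds, and plant a central anomaly. Then $\min_{y\in D_0}\bar h(y)/\ln n\to1$ in probability. iForest detects $z$ whp if $\alpha<1/(2d)$, and misses it whp if $\alpha>1/(2d)$.*

In a cube, the critical hole therefore displaces about $\sqrt n$ points in every dimension.

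**Limitations.** For $m\ge3$, we prove that $v_m$ exists and obeys strict bounds, but do not evaluate it. The results do not decide the ranking at the critical exponents or in the tie at order one. They are asymptotic statements about fully grown trees, and make no claim about small subsamples or height limits.

## 6 CONCLUSIONS

On a smooth support, the role of the one-dimensional endpoints passes to the points where a single feature is extreme. Their depth, $\frac{2d}{d+1}\ln n$, is the level that an anomaly must beat. The gap it needs depends on how many features enter the local normal, and in generic directions it exceeds the gap needed by $k$-NN.

## A Proofs for the Random Walk

### A.1 Proof of Lemma 3.1

Use the same feature in both walks, and draw the split for $S'_t$. If it lies in the range of $S_t$, use it for $S_t$ too. Otherwise draw a fresh uniform split for $S_t$. The split for $S_t$ is uniform in either case. In the first case the inclusion is clearly preserved. In the second, all of $S_t$ lies on the side of the origin, so $S_{t+1}\subset S_t\subset S'_{t+1}$. ∎

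### A.2 Proof of Lemma 3.3

**Reduction to truncated exponentials.** The function $I=F'\circ F^{-1}$ is positive and concave on $(0,1)$, since its derivative is $(\ln F')'\circ F^{-1}$ (Bobkov, 1996). Define
$$A_0(I)=\int_0^1\frac{1-p}{I(p)}\,dp,\qquad A_1(I)=\int_0^1\frac{p}{I(p)}\,dp,\qquad \mathcal E(I)=\int_0^1\frac{H(p)}{I(p)}\,dp.$$
Substituting $p=F(s)$ gives $\mathcal E(I)=\int_0^1H(F)$, $A_0(I)\le\mu$ and $A_1(I)\le1-\mu$. Put
$$g(p)=2(1-\mu)^2(1-p)+2\mu^2p-H(p).$$
Then $\int g/I\le2\mu(1-\mu)-\mathcal E(I)$, so it suffices to prove $\int g/I\ge0$.

The function $g$ is convex and is positive at $0$ and $1$. We may assume that $\{g<0\}$ is a nonempty interval $(p_1,p_2)$. Let $\ell$ be the affine function that agrees with $I$ at $p_1$ and $p_2$. Then $I\ge\ell>0$ inside the interval and $\ell\ge I>0$ outside it. Hence $g/I\ge g/\ell$ on $(0,1)$.

If $\ell$ vanishes at $0$ or $1$, then $\int g/\ell=+\infty$. Otherwise normalize it to $\ell(p)=1+\lambda(2p-1)$ with $|\lambda|<1$. By Cauchy–Schwarz, $(1-\mu)^2A_0+\mu^2A_1\ge A_0A_1/(A_0+A_1)$. It remains to prove, for this $\ell$, that
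$$\mathcal E\le\frac{2A_0A_1}{A_0+A_1}.\tag{1}$$

**The one-parameter inequality.** Both sides of (1) are even in $\lambda$ and equal $1/2$ at $\lambda=0$. Let $0<\lambda<1$ and $\theta=\operatorname{artanh}\lambda$. Integration gives $A_0+A_1=\theta/\lambda$ and $A_0-A_1=(\theta-\lambda)/\lambda^2$. Thus $\lambda^2$ times the right side of (1) is
$$R(\lambda)=1-\frac{(1-\lambda^2)\theta}{2\lambda}-\frac{\lambda}{2\theta},$$
and
$$R''=-\frac{\theta}{\lambda^3}+\frac1{\lambda^2(1-\lambda^2)}+\frac{\theta-\lambda}{\theta^3(1-\lambda^2)^2}.$$

Since $\frac{d}{ds}H(\frac{1+s}2)=-\operatorname{artanh}s$, two integrations by parts give
$$\int_0^1H(p)(2p-1)^{2i}\,dp=\frac1{(2i+1)(2i+2)}\sum_{l=0}^i\frac1{2l+1}.$$
The odd moments vanish. Expanding $1/\ell$ in powers of $\lambda$ therefore yields $(\lambda^2\mathcal E)''=\theta/(\lambda(1-\lambda^2))$. Consequently,
$$(R-\lambda^2\mathcal E)''=\frac{\theta-\lambda}{1-\lambda^2}\left(\frac1{\theta^3(1-\lambda^2)}-\frac1{\lambda^3}\right).$$

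The bracket is nonnegative exactly when $\sinh^3\theta\ge\theta^3\cosh\theta$, which is Lazarević's classical inequality. It holds because, by AM–GM,
$$(\sinh\theta\,\cosh^{-1/3}\theta)'=\tfrac23\cosh^{2/3}\theta+\tfrac13\cosh^{-4/3}\theta\ge1.$$
Finally, $R-\lambda^2\mathcal E$ and its derivative vanish at $0$. This proves (1). ∎

### A.3 Basic estimates

In any admissible walk, a split on feature $j$ leaves an expected width of at most $w_j-(a_j^2+b_j^2)/(2w_j)\le\frac34w_j$. Hence
$$\mathbb E\,w_j(t)\le\big(1-\tfrac1{4d}\big)^tw_j(0).\tag{2}$$

Now consider the walk $(P_t)$ from $P^\nu$. After reflecting coordinates, we always assume $\nu\ge0$. Let $c_j$ be the latest positive split value on feature $j$, or $1$ if there is none. Then
$$P_t=\prod_j[-a_j,c_j]\cap\{\nu\cdot y\le0\},\qquad b_j=\min\Big\{c_j,\ \nu_j^{-1}\sum_{i\ne j}\nu_ia_i\Big\},\tag{3}$$
where the second term is $\infty$ if $\nu_j=0$. In particular, $\prod_ja_j\le\operatorname{vol}P_t\le\prod_jw_j$.

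If step $s$ uses feature $J_s=j$, it multiplies one of $a_j,b_j$ by a variable $U_s$ and leaves the other unchanged. This variable is uniform on $(0,1)$ and independent of the past, the feature and the side. A split on another feature leaves $a_j$ and $c_j$ unchanged, and can only decrease $b_j$. Define
$$u_j=-\ln a_j,\qquad N_j(t)=\sum_{s\le t}\mathbb 1[J_s=j]\ln\frac1{U_s},\qquad \Lambda_t=\max_{s\le t,\ j}\max\Big\{\ln\frac{a_j(s)}{c_j(s)},\ \ln\frac{b_j(s)}{a_j(s)}\Big\}\ge0.$$

**Lemma A.1.** *Uniformly in $\nu$:*

1. *$0\le u_j\le N_j$, and $\mathbb E\max_{s\le t}|N_j(s)-s/d|=O(\sqrt t)$.*
2. *At every time, $\mathbb E\sqrt{a_j/c_j}\le3$ and $\mathbb E\sqrt{b_j/a_j}\le3$. Hence $\mathbb Ee^{\Lambda_t/2}\le6d(t+1)$ and $\mathbb E\Lambda_t=O(\ln t)$.*

**Proof.** The increments of $N_j$ are i.i.d. with mean $1/d$ and finite variance, so Doob's inequality gives part 1.

For part 2, let $V$ be either square root, and condition on a split on feature $j$. We have $\mathbb EU^{1/2}=2/3$ and $\mathbb EU^{-1/2}=2$. One side of the origin contributes at most $\frac23V$ to the expected new value. The other contributes $2\sqrt{a_jb_j}/w_j\le1$. Splits on other features do not increase $V$. Since $V\le1$ initially, induction gives $\mathbb EV\le3$. Summing over times and features bounds $\mathbb Ee^{\Lambda_t/2}$. ∎

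### A.4 Proof of Theorem 3.2

By Lemma A.1, $u_j(t)/t$ is uniformly integrable, and $0\le\ln(w_j/a_j)\le\Lambda_t+\ln2$. It suffices to prove convergence of $u_j(t)/t$ in probability.

If $\nu_j=0$, then $b_j=c_j$ and $-\ln(a_jb_j)=N_j$, so $|2u_j-N_j|\le\Lambda_t$. If $m=1$ and $\nu_j\ne0$, then $b_j=0$ and $u_j=N_j$. These cases are settled.

Let $m\ge2$. The features with $\nu_j\ne0$ evolve on their own, and receive an asymptotic fraction $m/d$ of the steps. Scaling coordinate $j$ by $\nu_j$ commutes with the walk, and puts their initial set between two dilates of
$$P=[-1,1]^m\cap\Big\{\sum_jy^{(j)}\le0\Big\}.$$
By Lemma 3.1, we may therefore assume that $d=m$ and that the walk starts from $P$.

**Step 1: all features stay at the same scale.** Put $\phi_j=-\ln(a_jb_j)$. By (3), $\phi_j-N_j$ starts at zero and is nondecreasing. It increases only at steps after which $b_j=\sum_{i\ne j}a_i$. Also, $\phi_j(s)\ge2u_j(s)-\Lambda_t$ for all $s\le t$.

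Fix $t$ and $i\ne j$ with $u_j(t)\ge u_i(t)$. Let $\tau\le t$ be the last time at which $\phi_j-N_j$ increased, or $0$ if there is none. Then $b_j(\tau)\ge a_i(\tau)$, so
$$\phi_j(\tau)\le2u_i(\tau)+\Lambda_t\le\phi_i(\tau)+2\Lambda_t.$$
After $\tau$, the increments of $\phi_j$ equal those of $N_j$, and the increments of $\phi_i$ are at least those of $N_i$. Hence
$$\phi_j(t)-\phi_i(t)\le2\Lambda_t+2\max_{s\le t}|N_j(s)-N_i(s)|.$$
At time $t$ we have $b_i\ge\min\{c_i,a_j\}\ge e^{-\Lambda_t}a_j$, so $\phi_i\le u_i+u_j+\Lambda_t$. It follows that $u_j-u_i\le\phi_j-\phi_i+2\Lambda_t$.

Set $\xi_t=\max_ju_j(t)+\Lambda_t$ and $\zeta_t=\min_ju_j(t)-\ln m$. By (3) and Lemma A.1, we have shown that
$$e^{-\xi_t}P\subset P_t\subset e^{-\zeta_t}P,\qquad\mathbb E(\xi_t-\zeta_t)=O(\sqrt t).\tag{4}$$

**Step 2: the speed exists.** Fix $L$. Every $L$ steps, restart a comparison walk from the inner dilate in (4). By Lemma 3.1 and scale invariance, $u_j(qL)$ is stochastically at most a sum of $q$ independent copies of $\xi_L$. Using the outer dilate, it is stochastically at least such a sum for $\zeta_L$.

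Since $u_j$ is nondecreasing, the distance from $u_j(t)/t$ to the interval $[\mathbb E\zeta_L/L,\ \mathbb E\xi_L/L]$ tends to zero in probability. These intervals must intersect pairwise, and their lengths tend to zero. So $u_j(t)/t$ has a constant limit, which we write as $v/m$ with $v=v_m$. By (4), $\xi_t/t$, $\zeta_t/t$ and $\phi_j(t)/(2t)$ converge in $L^1$ to the same limit.

**Step 3: $v>1/2$.** Put $M=(12m)^2$. At any given time, Lemma A.1 and Markov's inequality show that with probability at least $1/2$, all ratios $a_j/c_j$ and $b_j/a_j$ are at most $M$. On this event, relabel the features so that $a_1$ is largest. For $i\ge2$ we then have $a_i\le Mb_1$ and $a_i/w_i\ge1/(1+M)$.

With conditional probability bounded below, the next $m-1$ steps split features $2,\dots,m$ in turn, each on the negative side and with $U\le1/(2mM)$. By (3), this at least halves $b_1$, and so raises $\phi_1-N_1$ by at least $\ln2$. Thus $\mathbb E\sum_j(\phi_j-N_j)(t)=\Omega(t)$. This expectation also equals $(2v-1)t+o(t)$, so $v>1/2$.

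**Step 4: two expressions for the speed.** Grow the whole tree on $P$. Independently, draw $Y$ uniformly from the face $\Sigma=P\cap\{\sum_jy^{(j)}=0\}$. Let $Q_t$ be the node at depth $t$ containing $Y$, and put $\Sigma_t=Q_t\cap\Sigma$. Given $Q_0,\dots,Q_t$, the point $Y$ is uniform on $\Sigma_t$.

Given $Y$, the process $Q_t-Y$ is the walk from $P-Y$. From now on $a_j,b_j,w_j$ refer to this walk. We have
$$(1-\|Y\|_\infty)P\subset P-Y\subset2P,$$
and $\ln(1-\|Y\|_\infty)$ is integrable. Lemma 3.1 and (4) give
$$\mathbb E[-\ln a_j(t)]=\frac{v}{m}t+o(t),\qquad\mathbb E[-\ln\operatorname{vol}_{m-1}\Sigma_t]=\frac{(m-1)v}{m}t+o(t).\tag{5}$$

Let $F_{j,t}$ be the distribution function of $a_j(t)/w_j(t)$ given $Q_0,\dots,Q_t$. It is a rescaled marginal of the uniform distribution on the convex set $\Sigma_t$, so its density is log-concave by the Brunn–Minkowski inequality. Let $\mu_{j,t}$ be its mean, and put $e_{j,t}=\int_0^1H(F_{j,t})$.

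Condition on $Q_0,\dots,Q_t$ and on a split on feature $j$. The split falls below $Y$ with probability $\mu_{j,t}$, and then raises $-\ln a_j$ by $1$ on average. A split at relative position $s$ divides $\Sigma_t$ in proportions $F_{j,t}(s)$ and $1-F_{j,t}(s)$. It follows that $-\ln\operatorname{vol}_{m-1}\Sigma_t$ rises by $e_{j,t}$ on average.

Let $\langle\cdot\rangle_t$ denote expectation, averaged over the $m$ features and the times $0,\dots,t-1$. Then (5) becomes
$$\langle\mu\rangle_t\to v,\qquad\langle e\rangle_t\to\frac{m-1}{m}v.\tag{6}$$

**Step 5: the case $m=2$.** Here $\Sigma_t$ is a segment. By (3), it reaches the upper end of the range of each feature. So $F_{j,t}$ is uniform on some interval $[1-\lambda,1]$, and $e_{j,t}=\lambda/2=1-\mu_{j,t}$. Now (6) gives $v/2=1-v$, that is, $v_2=2/3$.

**Step 6: the upper bound.** Let $\sigma^2=\liminf_t(\langle\mu^2\rangle_t-\langle\mu\rangle_t^2)$. Lemma 3.3 and (6) give
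$$\frac{m-1}{m}v\le2v(1-v)-2\sigma^2.$$
Hence $v\le\frac{m+1}{2m}\le\frac34$, and the first inequality is strict if $\sigma^2>0$.

To show that $\sigma^2>0$, take any time $t$ and a feature $j$ with the largest $a_j$. By (3), every width is at most $ma_j$. The next $L$ steps avoid $j$ with probability $(1-1/m)^L$, and then leave $a_j$ unchanged. Take $L$ large, depending only on $m$. The contraction behind (2) shows that, with conditional probability at least $1/2$, these steps end with
$$\sum_{i\ne j}w_i\le a_j/10\le w_j/10.$$
Since $b_j\le\sum_{i\ne j}w_i$ for every position of $Y$ on the face, this forces $\mu_{j,t+L}\ge0.9$. So $\{\mu\ge0.9\}$ has weight bounded below under $\langle\cdot\rangle_t$ for large $t$, while the mean tends to $v\le3/4$. Thus $\sigma^2>0$. ∎

### A.5 Proof of Theorem 3.4

Let $\mathcal S$ be the compact set of nonnegative unit vectors. Put $q_j=\min\{a_j(L),c_j(L)\}$ and $G_L=-\sum_j\ln q_j$. Then
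$$\sum_ju_j(L)\le G_L\le\sum_ju_j(L)+d\Lambda_L.$$
By Theorem 3.2, $\mathbb E_\nu G_L/L\to\gamma_m\le\gamma_1$ for each $\nu\in\mathcal S$, where $m$ is the order of $\nu$. By Lemma A.1, for fixed $L$ the variable $G_L$ is bounded in $L^2$ uniformly in $\nu$.

For fixed $L$, the map $\nu\mapsto\mathbb E_\nu G_L$ is continuous. To see this, drive all walks by the same features and the same relative split positions. Formula (3) for $b_j$ is continuous in $(\nu,a,c)\in\mathcal S\times(0,\infty)^{2d}$, including where $\nu_j=0$. At a given $\nu$, almost surely no split equals zero. So $G_L$ is almost surely continuous at that $\nu$, and uniform integrability applies.

The open sets $\{\nu:\mathbb E_\nu G_L<(\gamma_1+\varepsilon/2)L\}$, $L\ge1$, therefore cover $\mathcal S$. By compactness, the least $L=L(\nu)$ whose set contains $\nu$ is bounded by a constant $L^*$.

Run the walk for a block of $L(\nu)$ steps, and replace the node by its subset $\prod_j[-q_j,q_j]\cap\{\nu\cdot y\le0\}$. After rescaling the coordinates, this subset is $P^{\nu'}$ with $\nu'\propto(\nu_jq_j)_j$. Run $L(\nu')$ further steps, and repeat. By Lemma 3.1, the modified walk can be kept inside the original one. Hence $\sum_ju_j(t)$ is at most the sum of the variables $G$ over the blocks begun before time $t$.

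The conditional means of these variables sum to at most $(\gamma_1+\varepsilon/2)(t+L^*)$. The centered sum is a stopped martingale with at most $t$ terms, and its variance is $O(t)$ uniformly in $\nu$. Chebyshev's inequality completes the proof. ∎

## B Proofs of Theorems 3.5 and 3.6

### B.1 From convex bodies to samples

We use the ε-net theorem (Haussler and Welzl, 1987). For a family of finite VC dimension, it provides a constant $C$ such that, whp, an i.i.d. sample of size $n$ meets every member of probability at least $C\ln n/n$. Thus, for a suitable $C_0$, the following event $\mathcal N$ holds whp:

- Every intersection of a ball and a box that lies in $K$ and has volume at least $C_0\ln n/n$ contains a sample point.
- All distances between points of $D$ are at least $n^{-3}$.

The second item follows from a union bound. On $\mathcal N$, inequality (2) gives $\Pr[h(y)>t\mid D]=O(n^3(1-\frac1{4d})^t)$. So there is a constant $C_1$ such that, for all $y\in D$ and all $t$,
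$$\bar h(y)\le t+1+C_1\ln n\cdot\Pr[h(y)>t\mid D].\tag{7}$$

For lower bounds, put $\eta=(\ln n)^{-2}$ and translate a point $y\in D$ to the origin. A box has $2d$ *end slabs*: for each feature, the first and the last $2\eta$ fraction of its range. Call a convex body $Q$ *filled* if every end slab of its bounding box contains a point of $D\cap Q$.

**Lemma B.1.** *Given $D$, the walk from any convex body $Q\ni0$ satisfies, for large $n$,*
$$\Pr[h(y)>t]\ge\Pr[Q_0,\dots,Q_t\text{ are filled}]-4\eta t.$$

**Proof.** By Lemma 3.1, we may replace $D$ by $S=D\cap Q$. Couple the walks from $S$ and $Q$ as in Section A.1. While they have used the same splits, $S_s=D\cap Q_s$. If also $Q_s$ is filled, they share the next split with probability at least $1-4\eta$. If they share $t$ splits and $Q_t$ is filled, then $S_t$ has at least two points. ∎

**Lemma B.2.** *Fix $\rho',\varepsilon,C>0$ and assume $\mathcal N$. Let $B\subset K$ be a ball of radius $\rho'$ whose sample points all belong to $D$. Suppose that $y\in D$ is the center of $B$ plus $(\rho'+r')\nu$, where $r'\ge0$ and $|\nu|=1$. Then, for $t\le C\ln n$,*
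$$\Pr[h(y)>t\mid D]\ge\Pr\nolimits_\nu\Big[\prod_ja_j(t)\ge n^{-1+(d+1)\varepsilon},\ \ \nu\cdot a(t)\ge n^{2\varepsilon}r'\Big]-o(1),$$
*uniformly in $D,B,y,\nu,r'$ and $t$. The right side refers to the walk from $P^\nu$, with coordinates reflected so that $\nu\ge0$.*

**Proof.** We first show that whp, uniformly in $\nu$,
$$(\operatorname{diam}P_s)^2\le n^{\varepsilon/2}\,\nu\cdot a(s)\qquad\text{for all }s\le C\ln n.\tag{8}$$
In the walk from the full cube, $\max\{a_j,b_j\}^2\le e^{-N_j(s)+\Lambda_s}$. Lemmas 3.1 and A.1 thus give $(\operatorname{diam}P_s)^2\le n^{\varepsilon/4}e^{-s/d}$ for all these $s$, whp. Lemma A.1 also gives $\nu\cdot a(s)\ge\min_ja_j(s)\ge n^{-\varepsilon/4}e^{-s/d}$ for all these $s$, whp. This proves (8).

Apply Lemma B.1 to $Q_s=n^{-\varepsilon}P_s$. Let $q=-n^{-\varepsilon}a(s)$ be the lower corner of $Q_s$, and put $A=-\nu\cdot q$. On the event in the statement and (8), for every $s\le t$ and large $n$,
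$$\operatorname{vol}Q_s\ge n^{-1+\varepsilon},\qquad r'+\frac{(\operatorname{diam}Q_s)^2}{2\rho'}\le\eta A.$$

With $y$ at the origin, a point $p$ belongs to $B$ whenever $\nu\cdot p\le-r'-|p|^2/(2\rho')$. Every point $p$ of $Q'=q+(1-\eta)(Q_s-q)\subset Q_s$ has $\nu\cdot p\le-\eta A$. Hence $Q'\subset B$.

Shrink $Q'$ by the factor $\eta$ toward a point where a given coordinate is largest, or smallest. The image lies in $B$ and in the corresponding end slab of $Q_s$. Its volume is at least $(\eta/2)^dn^{-1+\varepsilon}$. By $\mathcal N$, the intersection of $B$ with that slab contains a point of $D$. This point lies in $Q_s$, because $B\subset\{\nu\cdot p\le0\}$. So $Q_s$ is filled. Since $4\eta t=o(1)$, the lemma follows. ∎

Below, times are rounded to integers, and $\Delta=1+\operatorname{diam}K$.

### B.2 Proof of Theorem 3.5

**Lower bound.** We claim that there is a fixed $\rho'>0$ such that, for large $n$, each $y\in D_0$ lies on the boundary of a ball $B\subset K$ of radius $\rho'$ from which no sample point was removed.

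If $\rho'\le\rho/2$, a ball of radius $\rho'$ with $y$ on its boundary fits inside any ball of radius $\rho$ containing $y$. This settles the marginal case. In the central case, also require that the ball of radius $5\rho'$ about $x$ lie in $K$, and take $n$ so large that $r\le\rho'$. If $|y-x|>3\rho'$, the ball just constructed avoids the hole. Otherwise use the ball centered at $y+\rho'(y-x)/|y-x|$. This proves the claim.

Fix $0<\delta<1$ and put $t=(1-\delta)\gamma_1^{-1}\ln n$. Apply Lemma B.2 with $r'=0$ and $(d+1)\varepsilon<\delta$. By Theorem 3.4, on $\mathcal N$ we get $\bar h(y)\ge(1-o(1))t$, uniformly over $y\in D_0$.

**Upper bound.** After a reflection, we may assume $x^{(1)}<\max_{y\in K}y^{(1)}$. Choose $\tau$ strictly between these values with $\Pr[X_1^{(1)}\le\tau]\ge1/2$. Let $X^*$ be the sample point with the largest first coordinate. Whp this coordinate exceeds $\tau$. For large $n$ we then have $X^*\in D_0$ and $D-X^*\subset\Delta P^{(1,0,\dots,0)}$. Given such an $X^*$, the other sample points are independent with uniformly bounded densities.

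Run the walk from this half-cube independently of the sample, and keep the walk of $X^*$ inside it by Lemma 3.1. At time $t=(1+\delta)\gamma_1^{-1}\ln n$, Theorem 3.2 shows that whp its volume is at most $n^{-1-\delta/2}$ and its diameter is $o(1)$. So whp it contains neither $z$ nor another sample point. Thus $\Pr[h(X^*)>t]\to0$, and (7) gives $\bar h(X^*)\le t+o(\ln n)$ in probability. Let $\delta\to0$ in both bounds. ∎

### B.3 Proof of Theorem 3.6

Let $c=\min\{d\alpha/v_m,\ 1/\gamma_m\}$ and $0<\delta<1$.

**Upper bound.** We have $D-z\subset\Delta P^\nu$, with $\nu=0$ in the central case. Run the walk from this body independently of the sample, and keep the walk of $z$ inside it. Put $t=(1+\delta)c\ln n$.

If $c=1/\gamma_m$, then whp the volume at time $t$ is at most $n^{-1-\delta/2}$, so whp the node contains no sample point.

Suppose instead that $c=d\alpha/v_m$. In the central case, whp the diameter is below $r$. In the marginal case, whp $\Delta\,\nu\cdot a(t)<r$, whereas every normal point $y$ has $\nu\cdot(y-z)\le-r$.

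In all cases $z$ is isolated by time $t$ whp, and (7) applies.

**Lower bound at a marginal site.** Put $t=(1-\delta)c\ln n$. Apply Lemma B.2 with $r'=r$ to the ball of radius $\rho$ centered at $x-\rho\nu$. Choose $\varepsilon$ with $(d+1)\varepsilon<\delta$ and $2\varepsilon<\delta\alpha$. By Theorem 3.2, the probability on the right side tends to one. Hence $\bar h(z)\ge(1-o(1))t$ on $\mathcal N$.

**Lower bound at a central site.** Here $c=2d\beta$ with $\beta=\min\{\alpha,1/d\}$. Put $t=(1-\delta)c\ln n$, and apply Lemma B.1 to a fixed cube in $K$ centered at $z$. By Theorem 3.2 and Lemma A.1, whp all $a_j(s)$ and $b_j(s)$ with $s\le t$ are at least $n^{-\beta(1-\delta/2)}\ge2r$.

The parts of the node where $p^{(j)}\ge(1-\eta)b_j$, or where $p^{(j)}\le-(1-\eta)a_j$, are then boxes that avoid the hole. Each has volume at least $\eta n^{-1+\delta/2}$. On $\mathcal N$ all these nodes are therefore filled, and again $\bar h(z)\ge(1-o(1))t$. Let $\delta\to0$. ∎

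## C Proofs in Sections 4 and 5

### C.1 Proof of Theorem 4.1

Divide the limit in Theorem 3.6 by the limit $1/\gamma_1$ in Theorem 3.5, and note that $v_m/(d\gamma_1)=\alpha_m$. By Theorem 3.2, $\gamma_1/\gamma_m>1$ unless $m=1$. ∎

### C.2 Proof of Proposition 4.2

The score of $z$ is at least $r$. For each normal point $y$, the ball from Section B.2 contains $k+1$ disjoint balls of volume $C_0\ln n/n$ within distance $O((\ln n/n)^{1/d})$ of $y$. On $\mathcal N$, all normal scores are therefore $O((\ln n/n)^{1/d})$. This proves detection for $\alpha<1/d$.

If $\alpha>1/d$, then whp no sample point is removed, and $n^{1/d}$ times the score of $z$ is bounded in probability. Fix $M$, and count the sample points with no other sample point within distance $Mn^{-1/d}$. The count has mean $\Omega(n)$. By a packing bound, adding or moving one point changes it by $O(1)$. Its variance is therefore $O(n)$ by the Efron–Stein inequality. So whp some normal point has score at least $Mn^{-1/d}$, even after $z$ is added. Since $M$ is arbitrary, $z$ is missed whp. ∎

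### C.3 Proof of Proposition 5.1

The event $\mathcal N$, inequality (7) and the central case of Theorem 3.6 did not use the ball condition. Hence $\bar h(z)/\ln n\to\min\{2d\alpha,2\}$, and it remains to find the minimum normal depth.

**Lower bound.** Each normal point is a vertex of a cube of fixed small side that lies in $K$ and avoids the hole. Near the hole, choose the cube pointing away from $z$ in every coordinate. In the walk from a vertex, each split multiplies the volume by an independent uniform variable. After $(1-\delta)\ln n$ steps, the volume is whp at least $n^{-1+\delta/2}$. On $\mathcal N$ all nodes up to that time are then filled, and Lemma B.1 gives the bound uniformly over $D_0$.

**Upper bound.** Fix a small $\delta>0$ and put $s=n^{-(1-\delta)/d}$. Whp some sample point lies in $[0,s]^d$. Let $y$ be the one with the least index. Given $y$ and its index, the other sample points are independent with bounded densities. Keep the walk of $y$ inside the walk from $K$ that follows $y$.

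Until a split falls in $[0,s]$, each step multiplies the upper end of one range by an independent uniform variable. After $(1-2\delta)\ln n$ such steps, every width is $n^{-(1-2\delta)/d+o(1)}$ whp. This is much larger than $s\ln n$, so whp no split has fallen in $[0,s]$. The volume is then at most $n^{-1+3\delta}$, and the node excludes $z$.

Each further step multiplies the expected volume by at most $3/4$. After $20\delta\ln n$ more steps, the volume is whp at most $n^{-1-\delta}$, so $y$ is isolated whp. Apply (7) and let $\delta\to0$. ∎
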